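# Every Client at Its Own Optimal Rate: Locally Adaptive Federated Learning with and without Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clients differ in the smoothness of their losses, in their noise and in the number of steps they can afford, yet they must agree on one model. Locally adaptive methods let each client pick its own stepsize, but their guarantees still depend on the worst client, and without interpolation they can converge to the wrong point. We show that both defects can be removed for convex problems. Given any target losses that some model attains jointly, our method returns after $R$ rounds a single model whose expected excess on every client $i$ is

$$
O\left(\frac{L_iD^{1+\nu_i}}{T_i^{(1+3\nu_i)/2}}+\frac{\sigma_iD}{\sqrt{T_i}}+\frac{L_iD^{1+\nu_i}}{R^{1+\nu_i}}+s_i\sqrt{\frac{\ln(3n)}{T_i}}\right).
$$

Here $n$ is the number of clients and $D$ is the diameter of the domain. The Hölder parameters $(L_i,\nu_i)$, gradient noise $\sigma_i$, loss noise $s_i$ and step count $T_i$ are those of client $i$. The first two terms are its minimax error when it trains alone. We prove that each of the other two is unavoidable for all clients but one, up to the logarithm. The method assumes no similarity between clients and does not know $L_i$, $\nu_i$ or $\sigma_i$. Without targets, the same client routine minimizes the average loss exactly, at the optimal rate in $R$. Under interpolation, a variant with Polyak steps has no parameter to tune.

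## 1 Introduction

In federated learning, clients take optimization steps on private data and a server periodically combines their work [2]. The usual analyses impose one stepsize on everybody, so a single badly scaled loss slows the whole system down.

Mukherjee, Loizou and Stich [1] proposed that each client should follow its own geometry. Their method FedSPS runs the stochastic Polyak stepsize [3] locally. Under interpolation, with $\tau$ local steps in each of $R$ rounds, their convex bound is $O(\tau LD^2/R)$, where $L$ is the largest smoothness constant of any client. This bound still depends on the worst client, and it deteriorates with local work. For problems without interpolation they suggest a heuristic with decreasing stepsizes, FedDecSPS. Local adaptivity is known to introduce a bias [4], and Example 1 shows that this heuristic does not remove it.

The purpose of local adaptivity is that no client should be held back by another client's geometry. This leads to two questions.

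> *(a) Can one shared model give every client the rate it would obtain by optimally tuned training on its own? (b) Can separately chosen stepsizes achieve this, and converge exactly, when interpolation fails?*

Both answers are positive, up to a price for sharing the model. The main part of the price is the effect of moving a distance $D/R$ on the client's own loss.

**Contributions.**

- **Client-wise optimal rates.** Our main result, Theorem 5, gives the bound in the abstract for arbitrary convex losses, arbitrary heterogeneity and arbitrary local budgets.
- **Exact convergence.** With a different server rule, the same clients minimize the average loss at the mean of their individual rates (Theorem 6). For Hölder-smooth losses, the dependence on rounds is $R^{-(1+\nu)}$. The earlier universal rates that we know are $\tilde O(R^{-(1+\nu)/2})$ with local steps [5] and $O(R^{-(1+3\nu)/2})$ without them [8, 9].
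- **No tuning under interpolation.** A Polyak-type method gives client-wise optimal rates without knowing $D$. For smooth losses it also matches tuned accelerated minibatch SGD, for all weightings of the clients at once (Theorem 2).
- **Matching lower bounds.** Up to constants and a factor $\sqrt{\ln(3n)}$ in one term, no randomized algorithm with bounded queries can improve Theorem 5 for more than two clients (Theorem 8).

### 1.1 Additional related work

**Adaptive federated optimization.** Kim et al. [6] run the secant stepsize of [7] on each client. The closest universal federated method is AdaFed [5]. It shares one AdaGrad stepsize among the clients, and its authors leave acceleration open. Unlike our results, it also covers nonconvex losses, and it needs no bounded domain outside the interpolation regime.

**Optimal rates for the average loss.** Accelerated minibatch SGD is optimal for smooth heterogeneous problems [13]. Its rate under interpolation is given in [14], and the homogeneous interpolation problem is studied in [15]. For Lipschitz losses, tuned primal-dual methods with local steps achieve the optimal rate $1/R$ [10, 11, 12]. These results concern a single objective. Deducing individual guarantees from a weighted average can lose a factor $n$.

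**Guarantees for several losses.** Deng, Lan and Lin [16] accelerate Polyak's method for several convex constraints. With exact oracles they obtain the rate $R^{-(1+3\nu)/2}$, stated for a common exponent and the largest constant. Zhang et al. [17] obtain distribution-dependent rates in group robust optimization with unequal sample budgets. Neither method takes local steps.

**Ideas we use.** Projection onto tangent halfspaces appears in [16, 18], and the projection view of federated learning in [19]. Our memory vector is a scaled ADMM multiplier, analysed in the manner of Blackwell approachability [21]. Control variates come from [20], the stepsize rule (3) from [9], and the exponential potential from [23]. The view of acceleration as a game between a point and a tangent follows [22]. To our knowledge, the moving anchor in Algorithm 2 and the resulting Lemma 4 are new.

## 2 Problem setup

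Client $i\in[n]$ has the loss $f_i(x)=\mathbb E_\xi F_i(x,\xi)$, where each $F_i(\cdot,\xi):\mathbb R^d\to\mathbb R$ is convex. We write $f=\frac1n\sum_i f_i$.

An oracle call at $y$ draws a fresh independent sample $\xi$ and returns the *tangent*

$$
z\mapsto F_i(y,\xi)+\langle\nabla F_i(y,\xi),z-y\rangle .
$$

Here $\nabla F_i$ is a fixed measurable choice of subgradient, and $\nabla f_i=\mathbb E\nabla F_i$. Client $i$ takes $\tau_i\ge1$ local steps per round, so $T_i=\tau_iR$. Our algorithms make at most $4\tau_i$ calls and send $O(d)$ numbers per client and round.

The geometry of client $i$ is described by its modulus

$$
\omega_i(\delta)=\sup_{\|x-y\|\le\delta}\|\nabla f_i(x)-\nabla f_i(y)\| .
$$

Let $\bar\omega_i$ be the supremum over $\xi$ of the same quantity for $F_i(\cdot,\xi)$. Any modulus that appears in a bound is assumed finite. The Hölder class is $\omega_i(\delta)\le L_i\delta^{\nu_i}$ with $\nu_i\in[0,1]$. Smooth losses have $\nu_i=1$ and Lipschitz losses have $\nu_i=0$. The letter $C$ denotes universal constants.

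## 3 Client-wise adaptive federated optimization

### 3.1 Background and motivation

**Polyak steps.** Given a level $\ell_i$, the Polyak step projects the current point onto the halfspace where the sampled tangent is at most $\ell_i$. It is unchanged when $F_i-\ell_i$ is rescaled. This is why it needs no tuning, and also why averaging the resulting models can fail.

**Example 1 (Averaging local Polyak steps is biased).** Take $f_1(x)=\frac a2(x-1)^2$ and $f_2(x)=\frac12(x+1)^2$ with $a>1$, exact oracles and $\ell_1=\ell_2=0$. When the stepsize cap is inactive, each step of FedSPS or FedDecSPS moves both clients by the same fraction of the distance to their own minimizers. Started at $0$, the average stays at $0$ forever. The minimizer of $f$ is $(a-1)/(a+1)$.

Our clients therefore send affine functions instead of models. The server chooses points $z_1,z_2,\dots$ that are good for these functions and move slowly. Each client keeps a memory $e$ of the accumulated difference between the server's points and its own, and steers its local steps to cancel it.

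### 3.2 Proposed method

We begin with the interpolation setting of [1].

**Algorithm 1 (FedCut).** Set $z_0=x_0$, and $e=0$ on every client. In round $r=1,\dots,R$, let $y_r=\frac{(r-1)x_{r-1}+2z_{r-1}}{r+1}$ and proceed as follows.

1. Client $i$ sets $v_0=z_{r-1}$. For $t=1,\dots,\tau_i$, it draws a tangent $\mu_t$ at $v_{t-1}$, with slope $g_t$, and computes
$$
w_t=\frac{\tau_iv_{t-1}+z_{r-1}+e}{\tau_i+1},\qquad \gamma_t=\frac{(\mu_t(w_t)-\ell_i)_+}{\|g_t\|^2},\qquad v_t=w_t-\gamma_tg_t .
$$
If $g_t=0$, it sets $\gamma_t=0$.
2. It forms the mean $\hat m^i$ of $\tau_i$ further tangents at $y_r$, and sends the two halfspaces
$$
\Big\{z:\sum_t\gamma_t\langle g_t,z-v_t\rangle\le0\Big\},\qquad \{z:\hat m^i(z)\le\ell_i\}.
$$
3. The server lets $z_r$ be the projection of $z_{r-1}$ onto the intersection of all $2n$ halfspaces. It sets $x_r=\frac{(r-1)x_{r-1}+2z_r}{r+1}$.
4. The client sets $e\leftarrow\frac r{r+1}(e+z_r-\bar v_r)$, where $\bar v_r$ is the mean of $v_1,\dots,v_{\tau_i}$.

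The output is $x_R$.

## 4 Convergence analysis of FedCut

### 4.1 Assumption on the losses

**Assumption 1 (Interpolation).** There is $x^\star$ such that $F_i(x^\star,\xi)=\ell_i=\min_xF_i(x,\xi)$ almost surely, for every $i$.

### 4.2 Convergence of every client

All proofs are in the appendix.

**Theorem 2.** Let Assumption 1 hold and let $\|x_0-x^\star\|\le D$.

**(a) Every client.** For every $i$,

$$
\mathbb E f_i(x_R)-\ell_i\le C\left[\frac D{\sqrt{T_i}}\,\bar\omega_i\Big(\frac D{\sqrt{T_i}}\Big)+\frac DR\,\bar\omega_i\Big(\frac DR\Big)\right].
$$

**(b) Every weighting.** Let $p_1,\dots,p_n\ge0$, and suppose that $\bar\omega_i(\delta)\le L_i\delta$ whenever $p_i>0$. Then

$$
\mathbb E\sum_ip_i\big(f_i(x_R)-\ell_i\big)\le\frac{6D^2}{R^2}\sum_ip_iL_i+16D^2\max_i\frac{p_iL_i}{T_i}.
$$

**Remark 3 (Inputs).** The algorithm uses the levels $\ell_i$, as FedSPS does, and no other property of the problem. The weights $p_i$ appear only in the analysis.

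**Comparison with FedSPS.** For common $L$ and $\tau$, part (b) bounds the average excess loss by $6LD^2/R^2+16LD^2/(n\tau R)$. This replaces the bound $O(\tau LD^2/R)$ of [1] and matches the tuned rate of [14]. For smooth losses the second halfspace is enough. The local steps matter for rougher losses: for a Lipschitz client they turn the rate $1/\sqrt R$ into $1/R+1/\sqrt{T_i}$.

## 5 Secant stepsizes for exact convergence

We now drop interpolation.

**Assumption 2 (Domain and noise).** Models are sought in a known compact convex set $\mathcal X$ of diameter at most $D$, with $x_0\in\mathcal X$. For all $x\in\mathbb R^d$, $\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma_i^2$.

Define the rate of client $i$ as

$$
\varepsilon_i(R)=\underbrace{\frac D{\sqrt{T_i}}\left[\omega_i\Big(\frac D{T_i^{3/2}}\Big)+\sigma_i\right]}_{\text{training alone}}+\underbrace{\frac DR\,\omega_i\Big(\frac DR\Big)}_{\text{sharing a model}},\qquad T_i=\tau_iR. \tag{1}
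$$

### 5.1 The client routine

The method works in epochs. An epoch of $K$ rounds starts from a model $x\in\mathcal X$, with $z_0=x$. The server chooses $z_1,\dots,z_K\in\mathcal X$, and the epoch returns

$$
x^+=\frac15x+\frac4{5K}\sum_{r=1}^Kz_r .
$$

**Algorithm 2 (FedSecant, one epoch on one client, $\tau=\tau_i$).** Set $u=a=x$, $e=0$, $\rho=\eta=0$ and $A=K\tau/8$. Let $c$ be the mean of $\tau$ sample gradients at the *anchor* $a$. In round $r=1,\dots,K$:

1. Set $\lambda_r=\rho+\eta/\tau$ and $v=z_{r-1}$.
2. Repeat the following $\tau$ times. Draw a tangent $\mu$, with slope $g$, at $y=\frac{Au+v}{A+1}$. Compute
$$
v^+\in\arg\min_{w\in\mathcal X}\ \langle g-c,w\rangle+\frac\rho2\|w-z_{r-1}-e\|^2+\frac\eta2\|w-v\|^2. \tag{2}
$$
Draw a fresh gradient $g'$ at $u^+=\frac{Au+v^+}{A+1}$, and compute
$$
\eta^+=\max\left\{\eta,\ \frac{\eta D^2+\langle g'-g,v^+-v\rangle}{D^2+\frac12\|v^+-v\|^2}\right\}. \tag{3}
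$$
Replace $(u,v,\eta,A)$ by $(u^+,v^+,\eta^+,A+1)$.
3. Send $\lambda_r$ and the mean $m_r$ of the $\tau$ tangents $\mu$. Receive $z_r$.
4. Set $e\leftarrow e+z_r-\bar v_r$, where $\bar v_r$ is the mean of the $\tau$ points $v^+$.
5. If $\|e\|\ge D$ or $r=K$, *reset*. Move the anchor to $a+8e/K$, let $c'$ be the mean of $\tau$ fresh gradients there, and set
$$
\rho\leftarrow\max\{\rho,\ 4\|c'-c\|/D\},\qquad c\leftarrow c',\qquad e\leftarrow0 .
$$

Let $\lambda_{K+1}$ be the final value of $\rho+\eta/\tau$.

Step (2) is a corrected projected gradient step with the client's own stepsize $1/(\rho+\eta)$. The number $\eta$ measures curvature at the scale of one local step, and $\rho$ measures it at the scale $D/K$. When the memory overflows, the client transfers it to the anchor. The change of gradient that this causes sets $\rho$ just large enough for the next overflow to pay for the present one.

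The next lemma is the core of the paper. It involves one client and holds for every server.

**Lemma 4 (Decoupling).** Let Assumption 2 hold. Let $z_1,\dots,z_K\in\mathcal X$ be chosen by any rule that does not use samples not yet drawn. Then

$$
\frac54f_i(x^+)-\frac14f_i(x)\le\frac1K\sum_{r=1}^K\left[m_r^i(z_r)+\frac{\lambda_r^i}2\|z_r-z_{r-1}\|^2\right]+\frac{2\lambda^i_{K+1}D^2}K+Z_i, \tag{4}
$$

where $Z_i$ is the mean-zero sum (9). Moreover, $\lambda_1^i\le\dots\le\lambda_{K+1}^i$, and

$$
\frac{D^2}K\sqrt{\mathbb E(\lambda^i_{K+1})^2}\le64\,\varepsilon_i(K). \tag{5}
$$

**Schedule.** The method starts with one warm-up round. Each client sends the mean of $\tau_i$ tangents at $z_0=x_0$, with $\lambda_1^i=0$. The server applies its rule with $K=1$, and $z_1$ becomes the model. Epochs of lengths $1,2,\dots,2^{k-1}$ follow. We write $\hat x_R$ for the model after these $R=2^k$ rounds. The horizon need not be known in advance.

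### 5.2 Reaching individual targets

**Assumption 3 (Attainable targets).** Some $x^\star\in\mathcal X$ satisfies $f_i(x^\star)\le\ell_i$ for all $i$. For known $s_i>0$ and all real $\theta$,

$$
\mathbb E\exp\big(\theta[F_i(x^\star,\xi)-f_i(x^\star)]\big)\le\exp(\theta^2s_i^2/2).
$$

The targets concern expected losses, and $x^\star$ need not minimize any $f_i$.

Put $\Lambda=\ln(3n)$. In an epoch of length $K$, let $b_i=s_i\sqrt{K/(\tau_i\Lambda)}$, and let $Q_r^i=\sum_{j\le r}(m_j^i(z_j)-\ell_i)/b_i$. The server chooses

$$
z_r=\arg\min_{z\in\mathcal X}\ \ln\left(1+\sum_i\exp\Big(Q^i_{r-1}+\frac{m_r^i(z)-\ell_i}{b_i}\Big)\right)+\frac\Lambda{2D^2}\|z-z_{r-1}\|^2. \tag{T}
$$

This rule does not use the clients' stepsizes.

**Theorem 5 (Every client at its own rate).** Under Assumptions 2 and 3, FedSecant with rule (T) satisfies, for every client $i$,

$$
\mathbb E\big(f_i(\hat x_R)-\ell_i\big)_+\le C\left[\varepsilon_i(R)+s_i\sqrt{\frac{\ln(3n)}{T_i}}\right].
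$$

Substituting $\omega_i(\delta)\le L_i\delta^{\nu_i}$ gives the bound in the abstract.

### 5.3 Minimizing the average

When no targets are available, the server uses

$$
z_r\in\arg\min_{z\in\mathcal X}\ \sum_i\left[m_r^i(z)+\frac{\lambda_r^i}2\|z-z_{r-1}\|^2\right]. \tag{A}
$$

This is one projected gradient step. It needs only sums of the messages, and no loss values. Let $f^\star=\min_{\mathcal X}f$, let $\omega$ be the modulus of $f$, and let $\bar\sigma^2=n^{-2}\sum_i\sigma_i^2/\tau_i$.

**Theorem 6 (Exact convergence).** Let Assumption 2 hold.

**(a)** FedSecant with rule (A) satisfies

$$
\mathbb Ef(\hat x_R)-f^\star\le\frac Cn\sum_i\varepsilon_i(R).
$$

**(b)** In at most $5R$ rounds, with no further knowledge, one can compute $\tilde x\in\mathcal X$ such that

$$
\mathbb Ef(\tilde x)-f^\star\le C\min\left\{\frac1n\sum_i\varepsilon_i(R),\ \ \frac D{\sqrt R}\Big[\omega\Big(\frac D{R^{3/2}}\Big)+\bar\sigma\Big]\right\}.
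$$

The second entry of the minimum is the rate of universal accelerated minibatch SGD [9], including its linear speedup in $n$.

- **(Special case I) Hölder losses with exact gradients.** If $\tau_i\ge R^{(1-\nu_i)/(1+3\nu_i)}$ for all $i$, the error is $O\big(\frac1n\sum_iL_i(D/R)^{1+\nu_i}\big)$.
- **(Special case II) Lipschitz losses.** The error is $O\big(\frac1n\sum_i[L_iD/R+(L_i+\sigma_i)D/\sqrt{T_i}]\big)$. This recovers the rates of [10, 11] without tuning and with unequal budgets.

**Remark 7 (Inputs).** Theorem 6 uses only $\mathcal X$ and $D$. Theorem 5 also uses $\ell_i$ and $s_i$. Neither uses the moduli, the gradient noise or any measure of heterogeneity.

## 6 Lower bounds

Fix $D$, $R$ and the parameters $(L_i,\nu_i,\sigma_i,s_i,\tau_i)$. Let $\mathcal X$ be the ball of radius $D/2$ around $x_0=0$. We allow any randomized algorithm with $R$ rounds, $\tau_i$ oracle calls per round on client $i$, and unlimited messages between rounds. Its queries and output must have norm at most $10D$, as those of our algorithms do.

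**Theorem 8.** Suppose that such an algorithm guarantees $\mathbb E(f_i(\hat x)-\ell_i)_+\le\alpha_i$ for all $i$, in every dimension, on every instance that satisfies Assumptions 2 and 3 with $\omega_i(\delta)\le L_i\delta^{\nu_i}$. Then:

**(a)** For every $i$, $\ C\alpha_i\ge L_iD^{1+\nu_i}T_i^{-(1+3\nu_i)/2}+\sigma_iD/\sqrt{T_i}$.

**(b)** For all but at most one $i$, $\ C\alpha_i\ge L_i(D/R)^{1+\nu_i}$.

**(c)** For all but at most one $i$, $\ C\alpha_i\ge s_i/\sqrt{T_i}$.

**(d)** Suppose that the guarantee is required instead under Assumption 1, with $\|x^\star\|\le D$ and $\bar\omega_i(\delta)\le L_i\delta^{\nu_i}$. Then (b) still holds, and $C\alpha_i\ge L_i(D/\sqrt{T_i})^{1+\nu_i}$ for every $i$.

Parts (a) to (c) match Theorem 5 term by term, up to the logarithm. Part (d) matches Theorem 2(a). The same instances show that Theorem 6(a) is optimal for $n\ge2$ clients with equal parameters and exact gradients.

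## 7 Conclusion

In convex federated learning, clients with separately chosen stepsizes can all converge at their own minimax rates on one shared model, apart from a price of sharing that we determined up to a logarithm. The same stepsizes minimize the average loss exactly under arbitrary heterogeneity.

The results assume convexity and full participation. FedCut and rule (T) need the individual messages and solve a convex problem on the server. We have not optimized constants or run experiments.

# Appendix

Appendix A collects three elementary lemmas. Appendices B and C analyse the two algorithms, and Appendix D proves the lower bounds. We write $\Delta_r=z_r-z_{r-1}$, and $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$ for a random variable $X$.

## A Technical preliminaries

**Lemma 9 (Moduli).** Let $\varphi$ be convex with modulus $\omega$, and let $\delta>0$ and $\|y-x\|\le\delta$.

1. $\omega(t)\le\lceil t/\delta\rceil\,\omega(\delta)$ for all $t\ge0$.
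2. $\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\delta\omega(\delta)$.
3. If $\varphi\ge0$, then $\delta\|\nabla\varphi(x)\|\le\varphi(x)+\delta\omega(\delta)$ and $\varphi(y)\le2\varphi(x)+2\delta\omega(\delta)$.

The same statements hold for sample losses with $\bar\omega_i$ in place of $\omega$.

*Proof.* For 1, subdivide a segment. For 2, use $\varphi(y)-\varphi(x)\le\langle\nabla\varphi(y),y-x\rangle$. For 3, apply 2 to a step of length $\delta$ against the gradient, and substitute the result back into 2. ∎

**Lemma 10 (Memory).** For any vectors $e,z,z^+$, and any $v_1,\dots,v_\tau$ with mean $\bar v$,

$$
\frac2\tau\sum_t\langle z+e-v_t,z^+-v_t\rangle\ge\|e+z^+-\bar v\|^2-\|e\|^2-\|z^+-z\|^2 .
$$

*Proof.* Expanding both sides shows that

$$
2\langle z+e-v,z^+-v\rangle=\|e+z^+-v\|^2-\|e\|^2-\|z^+-z\|^2+\|z-v\|^2 .
$$

Drop the last term, average over $v=v_t$, and apply Jensen's inequality. ∎

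**Lemma 11 (Doubling).** The rate (1) satisfies $\varepsilon(K)\le3\sqrt2\,\varepsilon(2K)$. Let $\varepsilon\ge0$ be any function with this property. If $\alpha_0\le\varepsilon(1)$ and $\alpha_{j+1}\le\alpha_j/5+\varepsilon(2^j)$ for all $j$, then $\alpha_k\le C\varepsilon(2^k)$.

*Proof.* The first claim follows from Lemma 9(1), since $\lceil2^{3/2}\rceil=3$ and $4\le3\sqrt2$. Unrolling the recursion gives a geometric series with ratio $3\sqrt2/5<1$. ∎

## B Convergence analysis of FedCut

By convexity, every tangent of client $i$ is at most $\ell_i$ at $x^\star$. The point $v_t$ is the projection of $w_t$ onto $\{\mu_t\le\ell_i\}$, so $\gamma_t\langle g_t,x^\star-v_t\rangle\le0$. Hence all the halfspaces contain $x^\star$. The server's projection gives $\|z_r-x^\star\|^2+\|\Delta_r\|^2\le\|z_{r-1}-x^\star\|^2$, and therefore

$$
\sum_r\|\Delta_r\|^2\le D^2. \tag{6}
$$

Put $A_r=r(r+1)/2$, so that $x_R=\sum_rrz_r/A_R$.

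### B.1 Proof of Theorem 2(a)

Fix a client and omit its index.

**Distance to the shared model.** We have $(\tau+1)\gamma_tg_t=\tau(v_{t-1}-v_t)+(z_{r-1}+e-v_t)$. Since $z_r$ lies in the client's first halfspace,

$$
2\sum_t\langle v_{t-1}-v_t,z_r-v_t\rangle+\frac2\tau\sum_t\langle z_{r-1}+e-v_t,z_r-v_t\rangle\le0 .
$$

Let $\delta_t=\|v_t-v_{t-1}\|$. The first term equals $\sum_t\delta_t^2+\|z_r-v_\tau\|^2-\|\Delta_r\|^2$. Let $\tilde e_r=e+z_r-\bar v_r$ and $\tilde e_0=0$. The memory used in round $r$ is $e=\frac{r-1}r\tilde e_{r-1}$, so Lemma 10 gives

$$
\|\tilde e_r\|^2+\sum_t\delta_t^2\le\|\tilde e_{r-1}\|^2+2\|\Delta_r\|^2 .
$$

From now on, sums run over all $T$ local steps. Summing over rounds and using (6),

$$
\|\tilde e_R\|^2+\sum\delta_t^2\le2D^2. \tag{7}
$$

Give each step of round $r$ the weight $r/(\tau A_R)$, which is at most $2/T$. Let $\hat v$ and $\hat u$ be the weighted means of the points $v_t$ and of the points $v_{t-1}$, respectively. Put $\delta=D/\sqrt T$.

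The memory recursion gives $R\tilde e_R=A_R(x_R-\hat v)$. By (7), $\|x_R-\hat v\|\le3D/R$. By (7) and Cauchy–Schwarz, $\|\hat v-\hat u\|\le\frac2T\sum\delta_t\le3\delta$.

**Loss at the local mean.** Let $\varphi_t=\mu_t(v_{t-1})-\ell$ be the sampled excess loss. Since $\mu_t(v_t)\le\ell$, we have $\varphi_t\le\delta_t\|g_t\|$. Lemma 9(3) at radius $2\delta_t$ gives $2\varphi_t\le\varphi_t+2\delta_t\bar\omega(2\delta_t)$. By Lemma 9(1) and (7),

$$
\sum\varphi_t\le\bar\omega(\delta)\sum\Big(2\delta_t+\frac{4\delta_t^2}\delta\Big)\le11\,T\delta\,\bar\omega(\delta).
$$

Each sample is independent of its query point, so Jensen's inequality gives $\mathbb Ef(\hat u)-\ell\le22\,\delta\bar\omega(\delta)$.

Finally, $\|x_R-\hat u\|\le6b$ with $b=\max\{D/R,\delta\}$. Lemma 9 gives $f(x_R)-\ell\le2(f(\hat u)-\ell)+72\,b\,\bar\omega(b)$. Taking expectations proves the claim. ∎

### B.2 Proof of Theorem 2(b)

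Let $\varphi=\sum_ip_i(f_i-\ell_i)$, $L=\sum_ip_iL_i$ and $H=\max_ip_iL_i/\tau_i$. The function $\varphi$ is nonnegative and $L$-smooth. In round $r$, let $m$ be its exact tangent at $y_r$. Let $\hat m=\sum_ip_i(\hat m^i-\ell_i)$, and let $\zeta_r$ be the slope of $m-\hat m$.

Since $x_r-y_r=2\Delta_r/(r+1)$, smoothness and convexity give

$$
A_r\varphi(x_r)\le A_{r-1}\varphi(x_{r-1})+r\,m(z_r)+L\|\Delta_r\|^2 .
$$

The second halfspaces ensure $\hat m(z_r)\le0$. Thus $m(z_r)\le(m-\hat m)(z_{r-1})+\|\zeta_r\|\|\Delta_r\|$, and the first term has mean zero. Let $U=\max_{r\le R}A_r\mathbb E\varphi(x_r)$, which is finite because the iterates are bounded. By (6) and Cauchy–Schwarz,

$$
U\le LD^2+D\Big(\sum_rr^2\,\mathbb E\|\zeta_r\|^2\Big)^{1/2}.
$$

The standard inequality $\|\nabla F_i\|^2\le2L_i(F_i-\ell_i)$ and independence give $\mathbb E\|\zeta_r\|^2\le2H\,\mathbb E\varphi(y_r)$. The same inequality for $\varphi$ gives $\varphi(y_r)\le2\varphi(x_r)+L\|x_r-y_r\|^2$. Hence $r^2\varphi(y_r)\le4A_r\varphi(x_r)+4L\|\Delta_r\|^2$, and

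$$
U\le LD^2+D\sqrt{8HR(U+LD^2)}\le LD^2+\tfrac12(U+LD^2)+4HRD^2 .
$$

So $U\le3LD^2+8HRD^2$. Divide by $A_R\ge R^2/2$. ∎

## C Convergence analysis of FedSecant

### C.1 Proof of Lemma 4

We omit the client index, so $f$ means $f_i$ in this subsection. Put $N=K\tau$.

**One local step.** We have $(A+1)(u^+-y)=v^+-v$ and $A(y-u)=v-y$. The subgradient inequalities at $u^+$ and at $y$ give

$$
\begin{aligned}
(A+1)f(u^+)-Af(u)&\le f(y)+\langle\nabla f(y),v-y\rangle+\langle\nabla f(u^+),v^+-v\rangle\\
&=\mu(v^+)+\langle g'-g,v^+-v\rangle+\chi,
\end{aligned}
$$

where

$$
\chi=[f(y)-\mu(y)]+\langle\nabla f(y)-g,v-y\rangle+\langle\nabla f(u^+)-g',v^+-v\rangle .
$$

The optimality condition of (2) holds against every point of $\mathcal X$. Testing it at $z_r$ gives

$$
\begin{aligned}
\mu(v^+)\le{}&\mu(z_r)-\langle c,z_r-v^+\rangle-\rho\langle z_{r-1}+e-v^+,z_r-v^+\rangle\\
&+\frac\eta2\big(\|z_r-v\|^2-\|z_r-v^+\|^2-\|v^+-v\|^2\big).
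\end{aligned}
$$

By (3) and $\|v^+-v\|\le D$,

$$
\langle g'-g,v^+-v\rangle-\frac\eta2\|v^+-v\|^2\le\frac32D^2(\eta^+-\eta).
$$

Combining these inequalities and using $\|z_r-v^+\|\le D$,

$$
\begin{aligned}
(A+1)f(u^+)-Af(u)\le{}&\mu(z_r)-\langle c,z_r-v^+\rangle-\rho\langle z_{r-1}+e-v^+,z_r-v^+\rangle\\
&+\frac\eta2\|z_r-v\|^2-\frac{\eta^+}2\|z_r-v^+\|^2+2D^2(\eta^+-\eta)+\chi .
\end{aligned}
$$

**Summation.** The resets split the epoch into phases $j=1,\dots,J$. Let $a_j,c_j,\rho_j$ be the values in force during phase $j$, with index $J+1$ for the final values. Let $e_j$ be the memory just before the reset that ends phase $j$.

Sum the last inequality over all steps and divide by $\tau$. Within each round, the squared distances telescope from $v=z_{r-1}$. Lemma 10 bounds the terms with $\rho$, and the resulting memory terms telescope within each phase. With $u$ and $\eta$ now denoting final values,

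$$
\begin{aligned}
\frac{9K}8f(u)-\frac K8f(x)\le{}&\sum_r\Big[m_r(z_r)+\frac{\lambda_r}2\|\Delta_r\|^2\Big]-\sum_j\Big[\langle c_j,e_j\rangle+\frac{\rho_j}2\|e_j\|^2\Big]\\
&+\frac{2D^2\eta}\tau+\frac1\tau\sum\chi .
\end{aligned} \tag{8}
$$

**The anchor.** Since $a_{j+1}-a_j=8e_j/K$, convexity gives

$$
\frac K8\big(f(a_{J+1})-f(x)\big)\le\sum_j\langle c_{j+1},e_j\rangle+\sum_j\langle\nabla f(a_{j+1})-c_{j+1},e_j\rangle .
$$

The memory changes by at most $D$ in each round. Hence $\|e_j\|\le2D$ for all $j$, while $\|e_j\|\ge D$ for $j<J$. The reset rule gives $\|c_{j+1}-c_j\|\le\rho_{j+1}D/4$. Therefore

$$
\sum_j\Big[\langle c_{j+1}-c_j,e_j\rangle-\frac{\rho_j}2\|e_j\|^2\Big]\le\frac{D^2}2\Big(\sum_{j=1}^J\rho_{j+1}-\sum_{j=1}^{J-1}\rho_j\Big)\le\rho_{J+1}D^2 .
$$

By construction,

$$
\frac{9K}8u=\frac K8x+\sum_r\bar v_r,\qquad \frac K8a_{J+1}=\frac K8x+\sum_r(z_r-\bar v_r).
$$

Thus $x^+=\frac9{10}u+\frac1{10}a_{J+1}$. Add the anchor inequality to (8), apply Jensen's inequality and divide by $K$. This proves (4) with

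$$
Z=\frac1N\sum\chi+\frac1K\sum_j\langle\nabla f(a_{j+1})-c_{j+1},e_j\rangle. \tag{9}
$$

Each gradient error in (9) is paired with a vector that was fixed before its sample was drawn. So $Z$ is a sum of martingale differences.

**The stepsizes.** Both $\rho$ and $\eta$ are nondecreasing. Each move of the anchor has length at most $16D/K$. There are at most $2K$ estimates $c_j$, each with conditional variance at most $\sigma^2/\tau$. Bounding the largest squared error by the sum of the squared errors,

$$
\|\rho_{J+1}\|_{L^2}\le\frac4D\Big(16\,\omega(D/K)+2\sigma\sqrt{2K/\tau}\Big).
$$

For $\eta$ we follow [9]. Put $G=\omega(D/N^{3/2})$ and $\bar\eta=16G\sqrt N/D$. In one step, let $\delta=\|v^+-v\|$ and $\zeta=G+\|g-\nabla f(y)\|+\|g'-\nabla f(u^+)\|$. Since $\|u^+-y\|\le8\delta/N$, Lemma 9(1) gives

$$
\langle g'-g,v^+-v\rangle\le\zeta\delta+\frac{\bar\eta}2\delta^2 .
$$

Let $h=(\eta-\bar\eta)_+$ and $h^+=(\eta^+-\bar\eta)_+$. If $h^+>h$, then (3) gives

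$$
(h^+-h)D^2\le\langle g'-g,v^+-v\rangle-\frac{\eta^+}2\delta^2\le\zeta\delta-\frac{h^+}2\delta^2\le\frac{\zeta^2}{2h^+}.
$$

Hence $(h^+)^2-h^2\le\zeta^2/D^2$ in every step. The final value therefore satisfies $\|\eta\|_{L^2}\le(17G+2\sigma)\sqrt N/D$. Adding the two estimates,

$$
\frac{D^2}K\|\lambda_{K+1}\|_{L^2}\le64\,\frac DK\,\omega\Big(\frac DK\Big)+\frac D{\sqrt N}(17G+14\sigma)\le64\,\varepsilon(K). \qquad∎
$$

### C.2 Proof of Theorem 5

**The server.** Consider an epoch of length $K$. Put $V_r=\sum_{j\le r}\|\Delta_j\|^2$ and

$$
P_r=\ln\Big(1+\sum_i\exp Q_r^i\Big)+\frac\Lambda{2D^2}\big(\|z_r-x^\star\|^2+V_r\big).
$$

The objective in (T) is $\Lambda/D^2$-strongly convex. Comparing its values at $z_r$ and at $x^\star$ gives

$$
\exp(P_r-P_{r-1})\le\frac{1+\sum_i\exp(Q_{r-1}^i)\exp\big((m_r^i(x^\star)-\ell_i)/b_i\big)}{1+\sum_i\exp Q^i_{r-1}} .
$$

By convexity of the sample losses, $m_r^i(x^\star)$ is at most the mean of $\tau_i$ fresh values $F_i(x^\star,\xi)$. Also $s_i^2/(2\tau_ib_i^2)=\Lambda/(2K)$. By Assumption 3, the right-hand side therefore has conditional expectation at most $\exp(\Lambda/(2K))$.

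Since $P_0\le3\Lambda/2$, we obtain $\mathbb E\exp P_K\le\exp(2\Lambda)$. So $\Pr(P_K>2\Lambda+t)\le\exp(-t)$. As $P_K\ge0$, it follows that $\|P_K\|_{L^2}\le2\Lambda+\sqrt2\le4\Lambda$. Both $Q_K^i$ and $\Lambda V_K/(2D^2)$ are at most $P_K$, so

$$
\|V_K\|_{L^2}\le8D^2,\qquad \mathbb E\Big(\frac1K\sum_rm_r^i(z_r)-\ell_i\Big)_+\le4s_i\sqrt{\frac\Lambda{K\tau_i}}. \tag{10}
$$

**The noise.** Let $y\in\mathcal X$. Integrate $\nabla F_i-\nabla f_i$ along the segment from $x^\star$ to $y$ and use Minkowski's inequality. This shows that $F_i(y,\xi)$ has standard deviation at most $s_i+\sigma_iD$. The three parts of $\chi$ and the anchor sum in (9) form four martingales. Bounding them separately gives

$$
\|Z_i\|_{L^2}\le\frac{s_i+5\sigma_iD}{\sqrt{K\tau_i}} .
$$

**The recursion.** By (4) and the monotonicity of $\lambda_r^i$,

$$
f_i(x^+)-\ell_i\le\frac{f_i(x)-\ell_i}5+\frac45\left[\frac1K\sum_rm_r^i(z_r)-\ell_i+\frac{\lambda^i_{K+1}}K\Big(\frac{V_K}2+2D^2\Big)+Z_i\right].
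$$

Put $\varepsilon'_i(K)=\varepsilon_i(K)+s_i\sqrt{\Lambda/(K\tau_i)}$. Take positive parts and use (5), (10) and Cauchy–Schwarz:

$$
\mathbb E(f_i(x^+)-\ell_i)_+\le\tfrac15\,\mathbb E(f_i(x)-\ell_i)_++C\varepsilon_i'(K).
$$

In the warm-up round, (10) holds with $K=1$. By Lemma 9(2),

$$
f_i(z_1)\le m_1^i(z_1)+D\omega_i(D)+|m_1^i(x_0)-f_i(x_0)|+D\|\nabla m_1^i-\nabla f_i(x_0)\| .
$$

So the expected excess after that round is at most $C\varepsilon_i'(1)$. Lemma 11 completes the proof. ∎

### C.3 Proof of Theorem 6

Let $x^\star$ minimize $f$ on $\mathcal X$, and let $\bar m_r,\bar\lambda_r$ be the means of the messages. Rule (A) gives

$$
\bar m_r(z_r)+\frac{\bar\lambda_r}2\|\Delta_r\|^2\le\bar m_r(x^\star)+\frac{\bar\lambda_r}2\big(\|z_{r-1}-x^\star\|^2-\|z_r-x^\star\|^2\big).
$$

Since $\bar\lambda_r$ is nondecreasing, the last terms sum to at most $\bar\lambda_{K+1}D^2/2$. Each tangent satisfies

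$$
\mu(x^\star)+\chi\le f_i(x^\star)+\langle g-\nabla f_i(y),x^\star-v\rangle+\langle\nabla f_i(u^+)-g',v^+-v\rangle .
$$

Averaging (4) over the clients therefore yields

$$
f(x^+)-f^\star\le\tfrac15\big(f(x)-f^\star\big)+\frac{2\bar\lambda_{K+1}D^2}K+W .
$$

Here $W$ collects these inner products and the anchor terms of (9). They are martingale differences when the samples of all clients are ordered in time. Hence $\mathbb EW=0$ and $\mathbb EW^2\le6\bar\sigma^2D^2/K$.

Let $\Gamma$ start at $0$, and update it after each epoch by $\Gamma\leftarrow\Gamma/5+2\bar\lambda_{K+1}D^2/K$. The server can compute this number. Let $E_0$ be the optimality gap after the warm-up round. Unrolling and using (5) and Lemma 11,

$$
f(\hat x_R)-f^\star\le5^{-k}E_0+\Gamma+W',\qquad \mathbb E\Gamma\le\frac Cn\sum_i\varepsilon_i(R),\qquad \|W'\|_{L^2}\le\frac{C\bar\sigma D}{\sqrt R}. \tag{11}
$$

In the warm-up round, $z_1$ minimizes $\bar m_1$ on $\mathcal X$. So $E_0\le\langle\nabla f(z_1)-\nabla\bar m_1,z_1-x^\star\rangle$, and $\mathbb EE_0\le D(\omega(D)+\bar\sigma)$. We also have $\omega\le\frac1n\sum_i\omega_i$, $\ \bar\sigma\le\frac1n\sum_i\sigma_i/\sqrt{\tau_i}$ and $5^{-k}\varepsilon_i(1)\le\varepsilon_i(R)$. This proves (a).

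For (b), the server makes a second run from the same warm-up point. In it, the server acts as a single client with $\tau=1$. Each of its oracle calls is the average of the clients' minibatches and costs one round. This client has loss $f$ and noise $\bar\sigma$. By Lemma 9(1), its rate (1) satisfies

$$
\varepsilon_0(R)\le\frac{3D}{\sqrt R}\Big[\omega\Big(\frac D{R^{3/2}}\Big)+\bar\sigma\Big].
$$

The two runs take at most $5R$ rounds together. Return the output with the smaller $\Gamma$.

The bounds (11) hold for the second run with $\varepsilon_0$ in place of $\frac1n\sum_i\varepsilon_i$. So the expected error is at most $5^{-k}\mathbb EE_0$, plus the smaller of the two values of $\mathbb E\Gamma$, plus $C\bar\sigma D/\sqrt R$. Each of these is at most $C\min\{\frac1n\sum_i\varepsilon_i(R),\varepsilon_0(R)\}$. ∎

## D Proof of Theorem 8

The constructions adapt those of [12, 24], with a random rotation as in [25]. All targets are $0$, and clients that are not mentioned have zero loss. It suffices to bound the expected error on a random instance.

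### D.1 Hidden coordinates

Let $q_1,\dots,q_M$ be a uniformly random orthonormal frame in $\mathbb R^d$, and write $x[j]=\langle q_j,x\rangle$. Put $h=D/(2\sqrt M)$ and $x^\star=h\sum_jq_j\in\mathcal X$. For a given $\delta>0$, say that $x$ has *level* $k$ if $|x[j]|\le\delta$ for all $j>k$.

Suppose that $\|x\|\le10D$ and that $x$ is determined by the algorithm's seed and $q_1,\dots,q_k$. Then $\mathbb E\,x[j]^2\le100D^2/(d-M)$ for $j>k$. By Chebyshev's inequality, if $d$ is large enough, any fixed finite number of such points all have their respective levels with probability at least $1/2$.

We apply this to a run in which the algorithm receives truncated replies. On the good event these replies equal the true ones, so the true run is the same.

### D.2 Proof of (a)

Omit the client index. Take $M=T+1$ and $\delta=h/(14M)$, and define

$$
g(x)=\max_{j\le M}\,(-x[j]-5j\delta),\qquad g_\delta(x)=\min_y\Big[g(y)+\frac{\|y-x\|^2}{2\delta}\Big].
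$$

Give the client the noiseless loss $\frac12L\delta^\nu(g_\delta+h)$. Since $g$ is $1$-Lipschitz, the minimizing $y$ is within $\delta$ of $x$, and $g-\delta/2\le g_\delta\le g$. The modulus of $g_\delta$ at $t$ is at most $\min\{2,t/\delta\}\le2(t/\delta)^\nu$. So the loss is admissible, and it is nonpositive at $x^\star$.

Within distance $\delta$ of a point of level $t-1$, piece $t$ of the maximum dominates all later pieces. Answer call $t$ using only the pieces $j\le t$. By D.1, with probability at least $1/2$ the replies are correct and $|\hat x[M]|\le\delta$. Then $g_\delta(\hat x)\ge-7M\delta=-h/2$. The loss at $\hat x$ is thus at least $L\delta^\nu h/4$, which gives the first term.

For the second term, let $\theta$ be a random sign and let $\xi$ be Bernoulli with mean $p=1/(2T)$. Take $F(x,\xi)=\xi\sigma p^{-1/2}(D/2+\theta x_1)$. This loss is affine and has gradient variance at most $\sigma^2$. It vanishes for every sample when $x_1=-\theta D/2$. With probability at least $1/2$, all replies are zero and reveal nothing about $\theta$. Hence $\alpha\ge\sigma\sqrt p\,D/4$. ∎

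### D.3 Proof of (b)

Fix any two clients. Take $M=R+1$ and $\delta=h/(6M)$, and set $x[0]:=h$ and $q_0:=0$. Define the links

$$
\psi_j(x)=\big(x[j-1]-x[j]-2\delta\big)_+,\qquad j=1,\dots,M .
$$

One client owns the odd links and the other owns the even links. Let $\psi^i$ be the vector of the links owned by client $i$. Its noiseless loss and subgradient are

$$
f_i=\frac{L_i}{4(1+\nu_i)}\|\psi^i\|^{1+\nu_i},\qquad \nabla f_i=\frac{L_i}4\|\psi^i\|^{\nu_i-1}\sum_{j\text{ owned}}\psi_j\,(q_{j-1}-q_j),
$$

with $\nabla f_i=0$ where $\psi^i=0$. Both losses are convex and nonnegative, and they vanish at $x^\star$.

The map $w\mapsto\|w\|^{\nu-1}w$ is $\nu$-Hölder with constant $2$. The vectors $q_{j-1}-q_j$ of one client are orthogonal and have norm at most $\sqrt2$. Hence $\omega_i(t)\le L_it^{\nu_i}$.

In round $r$, answer all calls using only the links $j\le r$.

- The owner of link $r$ makes queries determined by $q_1,\dots,q_r$. At level $r$, its omitted links $j\ge r+2$ vanish.
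- The other client makes queries determined by $q_1,\dots,q_{r-1}$. At level $r-1$, its omitted links $j\ge r+1$ vanish.

By D.1, with probability at least $1/2$ the replies are correct and $|\hat x[M]|\le\delta$. Then $\sum_j\psi_j(\hat x)\ge h-(2M+1)\delta\ge h/2$, so $\sum_j\psi_j(\hat x)^2\ge D^2/(16M^2)$. One of the two clients therefore has $\|\psi^i(\hat x)\|\ge D/(6M)$ with probability at least $1/4$. Every pair of clients thus contains one that satisfies (b). ∎

### D.4 Proof of (c) and (d)

For (c), fix any two clients, say $1$ and $2$, and put $\beta_i=s_i/\sqrt{T_i}$. Let $\theta=\pm D/2$ with equal probability, and let $\xi$ be standard Gaussian. Take

$$
F_1=\beta_1(x_1-\theta)/D+s_1\xi,\qquad F_2=\beta_2(\theta-x_1)/D+s_2\xi .
$$

Both targets are met when $x_1=\theta$. The Kullback–Leibler divergence between the transcripts under the two values of $\theta$ is at most $\sum_iT_i\beta_i^2/(2s_i^2)=1$. By Pinsker's inequality, any guess of the sign of $\theta$ is wrong with probability at least $1/7$. Hence

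$$
\frac{\alpha_1}{\beta_1}+\frac{\alpha_2}{\beta_2}\ge\frac{\mathbb E|\hat x_1-\theta|}D\ge\frac1{14},
$$

so one of the two clients satisfies (c).

For (d), the instance in D.3 is noiseless and satisfies Assumption 1, so (b) carries over. For the other claim, take $M=2T_i$ and $h=D/(2\sqrt M)$. Let $x^\star\in\{\pm h\}^M$ be uniform, and let

$$
F_i(x,j)=\frac{L_i}4|x_j-x_j^\star|^{1+\nu_i},\qquad j\text{ uniform on }[M].
$$

At least half of the coordinates are never sampled. For each of them, convexity shows that the conditional expected loss is at least $L_ih^{1+\nu_i}/4$. Hence $\alpha_i\ge L_ih^{1+\nu_i}/8$. ∎

### D.5 The average loss

Let $n\ge2$ clients have equal parameters and exact oracles. The first construction of D.2 can be given to all clients at once, because the $t$-th call of any client depends only on calls with smaller indices. The construction of D.3 can be split between two groups of at least $n/3$ clients each. For outputs in $\mathcal X$, the same arguments give a worst-case error

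$$
\mathbb Ef(\hat x)-f^\star\ge\frac{LD^{1+\nu}}C\Big(T^{-(1+3\nu)/2}+R^{-(1+\nu)}\Big),
$$

which matches Theorem 6(a). ∎
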